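# On Partial Optimality under All Label Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-label QPBO (MQPBO) discards labels of a Markov random field that occur in no optimal labeling. Its result depends on an ordering of the labels at each node. We ask whether the constraints produced by all orderings can be obtained at once. We first show that it is NP-complete to decide whether any ordering discards even one label, already for the Potts model with three labels. Nevertheless, we give an algorithm that keeps every optimal labeling and discards every label that can be discarded by any sequence of MQPBO runs, under any orderings, interleaved with dead-end elimination. For $K$ labels it runs in time polynomial in the input size and $2^K$. The algorithm never selects an ordering. It searches a polyhedral cone of certificates, and our main step is to round such a certificate to a random substitution of labels that lowers the energy. We also exhibit energies on which the algorithm leaves at most two labels per node, while maximum persistency over subset-to-one mappings discards nothing.

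## 1. Introduction

Finding a most probable labeling of a Markov random field (MRF), also called energy minimization, is NP-hard. Part of an instance can often be settled in polynomial time by proving that certain labels occur in no optimal solution. Such *partial optimality* guarantees shrink the problem for whichever solver is applied next.

**Methods for Partial Optimality** Dead-end elimination (DEE) compares labels of a single node (Desmet et al., 1992; Goldstein, 1994). Roof duality gives global guarantees for binary variables (Hammer et al., 1984), and auxiliary submodular problems give them for multi-label variables (Kovtun, 2003). The MQPBO method of Kohli et al. (2008) encodes an ordered label set by threshold bits (Ishikawa, 2003; Schlesinger & Flach, 2006) and applies roof duality. It returns an interval of admissible labels at each node. Windheuser et al. (2012) extended this approach to higher-order terms, again for a fixed ordering.

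The strongest order-independent methods known to us use mappings of labels that improve every solution of the standard linear programming (LP) relaxation (Shekhovtsov, 2014; Swoboda et al., 2016; Shekhovtsov et al., 2018). Shekhovtsov (2014) proved that MQPBO yields such a mapping and that finding the best mapping is NP-hard. He also gave a polynomial algorithm for *subset-to-one* mappings, which send all discarded labels of a node to one prescribed label. This class does not contain MQPBO, which sends labels to both ends of an interval.

**Using All Orderings** Kohli et al. (2008) point out that an arbitrary ordering may give weak constraints, and suggest repeating their method with other orderings. Each of the $n$ nodes can be ordered separately, so there are $(K!)^n$ candidates, and each successful run creates a smaller problem on which they can all be tried again. Can the outcome of this whole search be matched in polynomial time?

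We prove that it can, for every fixed $K$ and also for $K=O(\log n)$ (Theorem 4). In contrast, finding a useful ordering is NP-hard for $K=3$ (Theorem 1). The two results are compatible because our algorithm may discard more labels than any ordering does.

Our approach is to describe a run of MQPBO by data that satisfy linear inequalities in which no ordering appears (Theorem 2). These inequalities also have solutions that come from no ordering, and the main work is to show that they too prove partial optimality (Theorem 3). The paper is theoretical, and Section 6 compares the methods on explicit families of energies.

## 2. Energy Minimization

Let $(\mathcal V,\mathcal E)$ be a graph. Node $s$ has a label set $\mathcal L_s$ of size at most $K$. The energy of a labeling $\mathrm x$ is

$$E(\mathrm x)=\sum_{s\in\mathcal V}\theta_s(x_s)+\sum_{st\in\mathcal E}\theta_{st}(x_s,x_t),$$

with finite rational potentials. We put $\theta_{ts}(j,i)=\theta_{st}(i,j)$, and $\sum_t$ denotes a sum over the neighbors of $s$. Label $i$ is identified with the unit vector $\delta_i$. We extend $\theta_s$ linearly and $\theta_{st}$ bilinearly to vectors.

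A *domain* $Y$ is a family of nonempty sets $Y_s\subseteq\mathcal L_s$. Domains are compared by inclusion at every node. A domain is *safe* if it contains every optimal labeling.

### 2.1. LP-relaxation

A *relaxed labeling* $\mu$ consists of probability distributions $\mu_s$ on $\mathcal L_s$ and $\mu_{st}$ on $\mathcal L_s\times\mathcal L_t$, where $\mu_{st}$ has marginals $\mu_s$ and $\mu_t$. The standard relaxation, LP-1, minimizes the expected cost $\langle\mu,\theta\rangle$; see Werner (2007).

### 2.2. Relaxation of the Binarized Problem

An *ordering* is a choice of a linear order on every $\mathcal L_s$. Fix one, and number the labels $1,2,\dots$ accordingly. In the bits $z_{s,i}=[x_s\ge i]$, $i\geq2$, the energy is a quadratic polynomial. The coefficient of $z_{s,i}z_{t,j}$ is

$$D_{ij}=\theta_{st}(i,j)+\theta_{st}(i-1,j-1)-\theta_{st}(i-1,j)-\theta_{st}(i,j-1).$$

The roof dual relaxation, LP-2, replaces the bits by numbers $\nu_{s,i}\in[0,1]$ that are nonincreasing in $i$. It replaces each product by $\min(\nu,\nu')$ if its coefficient is negative, and by $\max(0,\nu+\nu'-1)$ otherwise.

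MQPBO computes the strong persistencies of LP-2. These are the bits that have the same integer value in all its optimal solutions, and we call them *fixed*. The output consists of the labels consistent with the fixed bits. It is a *box*, that is, a domain of intervals, and it is safe (Kohli et al., 2008, Statement 1).

For any box $B$ with $B_s=[l_s,r_s]$, let $\nu^B_{s,i}$ equal $1$ for $i\le l_s$, $\frac12$ for $l_s<i\le r_s$, and $0$ for $i>r_s$. Let $\Phi(B)$ be twice the LP-2 cost of $\nu^B$. A relaxed product differs from the true product only when both factors equal $\frac12$, and this lowers the cost by $|D_{ij}|/4$. Writing $b([l,r])=\delta_l+\delta_r$, we obtain

$$\Phi(B)=\sum_s\theta_s(b(B_s))+\sum_{st}\Phi_{st}(B_s,B_t),$$

where, for $I=[l,r]$ and $J=[l',r']$,

$$\Phi_{st}(I,J)=\tfrac12\theta_{st}(b(I),b(J))-\tfrac12\sum_{l<i\le r}\ \sum_{l'<j\le r'}|D_{ij}|.\tag{1}$$

The next statement expresses in our notation the known half-integrality and submodularity properties of roof duality (Hammer et al., 1984; Kolmogorov, 2012; Windheuser et al., 2012).

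**Statement 1.**

(a) *The output $B$ of MQPBO minimizes $\Phi$, and $\Phi(B')>\Phi(B)$ for every box $B'\supsetneq B$.*

(b) *For intervals $I\subseteq I'$ and any $k\in J$,*

$$\Phi_{st}(I',J)-\Phi_{st}(I,J)\le\theta_{st}\big(b(I')-b(I),k\big).$$

(c) *Fix a box $B$, and describe boxes $B'\supseteq B$ by the indicators $w_{s,i}=[i\in B'_s]$, $i\notin B_s$. Then $\theta_s(b(B'_s))$ is affine in $w$, and $\Phi_{st}(B'_s,B'_t)$ is an affine function plus a nonpositive combination of products $w_{s,i}w_{t,j}$.*

*Proof.* (a) By averaging optimal solutions, choose an optimal $\nu$ that is fractional on every bit that is not fixed. Draw $\tau$ uniformly from $(0,\frac12)$. Round values below $\tau$ to $0$, values above $1-\tau$ to $1$, and all others to $\frac12$. This rounding is monotone and unbiased, and it commutes with $\nu\mapsto1-\nu$. Since $\max(0,\nu+\nu'-1)=\nu-\min(\nu,1-\nu')$, it preserves the expected cost. Almost every outcome is therefore optimal. For small $\tau$ the outcome is $\nu^B$. If $B'\supsetneq B$, then $\nu^{B'}$ equals $\frac12$ on a fixed bit and is not optimal.

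(b) By telescoping, it suffices to extend $I$ by one label $i$ adjacent to its end $a$. Put $\varphi(k)=\theta_{st}(i,k)-\theta_{st}(a,k)$. By (1), the change in $\Phi_{st}$ is

$$\tfrac12\Big(\varphi(l')+\varphi(r')-\sum_{l'<j\le r'}|\varphi(j)-\varphi(j-1)|\Big).\tag{2}$$

The sum is at least $(\varphi(l')-\varphi(k))+(\varphi(r')-\varphi(k))$, so (2) is at most $\varphi(k)$.

(c) Each component of $\nu^{B'}$ is either always $\frac12$, or moves from an integer to $\frac12$ when one particular indicator is switched on. The product of two indicators thus has a coefficient of the form $(\pm D_{ij}-|D_{ij}|)/2\le0$. □

## 3. Choosing an Ordering

**Theorem 1.** *For Potts energies with three labels, it is NP-complete to decide whether MQPBO discards at least one label under some ordering. It is NP-hard even to distinguish the case where some ordering discards a label at every node from the case where no ordering discards any label.*

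*Proof.* An ordering is a witness, so the problem is in NP. We reduce from MAX-CUT (Garey et al., 1976): given a nonempty graph $H$ with $e$ edges and an integer $k\ge0$, is there a two-coloring with at most $k$ monochromatic edges?

Put $N=e+k+1$ and give the edges of $H$ weight $1$. Add a hub $o$. For every vertex $v$ of $H$, add a node $v'$ and a triangle $ovv'$ with edge weights $3N$. Use the labels $\{0,1,*\}$ and the potentials $\theta_{st}(i,j)=\lambda_{st}[i\ne j]$, where $\lambda_{st}$ is the edge weight. Labels $0$ and $1$ have no unary cost. Each added triangle contributes $4N$ to $\theta_s(*)$ at each of its nodes, and the hub receives a further $N$.

The constant labelings $0$ and $1$ are optimal, so only $*$ can be discarded. Consider a box that omits $*$ exactly on a set $A$ of nodes. At $s\in A$, the label $*$ is an end of the order. Call the middle label $a_s\in\{0,1\}$ the color of $s$.

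When $*$ is restored at $s$, the function $\varphi/\lambda_{st}$ in (2) equals $-1$ at $*$, $1$ at $a_s$, and $0$ at $1-a_s$. Hence restoring $*$ on a set $U\subseteq A$ changes the term of an edge with $s\in U$ as follows.

| Position of $t$ | Change in $\Phi_{st}$ |
|---|---|
| $t\in U$ | $-\lambda_{st}(1+[a_s=a_t])$ |
| $t\in A\setminus U$ | $0$ |
| $t\notin A$ | at most $-\lambda_{st}$ |

Suppose MQPBO returns such a box with $A\neq\emptyset$, and take $U=A$. By Statement 1(a), the total change is positive. Count each added triangle together with its unary contributions. If it has one, two or three nodes in $A$, it contributes at most $-2N$, $-N$ or $0$, respectively. The last bound holds because a two-colored triangle has a monochromatic edge.

If $A\ne\mathcal V$, some added triangle is split by $A$, and the total change is at most $N-N=0$. So $A=\mathcal V$. If $H$ has $c$ monochromatic edges, we now have $0<N-e-c$, that is, $c\le k$.

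Conversely, take a coloring of $H$ with $c\le k$. Give $o$ color $0$ and every $v'$ color $1$, so that each added triangle has exactly one monochromatic edge. Order node $s$ as $(*,a_s,1-a_s)$, and let $B=\{0,1\}^{\mathcal V}$.

Restore $*$ on a nonempty set $U$. A triangle split by $U$ contributes at least $2N$, and the other added triangles contribute $0$. The total change is at least $2N-2e>0$ if $U\ne\mathcal V$, and equals $N-e-c>0$ if $U=\mathcal V$. The output of MQPBO contains $B$ and minimizes $\Phi$, so it equals $B$. □

## 4. Certificates without Orderings

### 4.1. Definition

In an ordered label set, adding a label $i$ to a set either leaves its two extreme labels unchanged or replaces one of them by $i$. Statement 1(b) bounds the resulting change of cost. We retain these two properties and drop the order.

Fix a domain $Y$, and call the labels not in $Y$ *outside* labels. Below, $Z$ and $Z'$ range over all sets with $Y_s\subseteq Z\subseteq\mathcal L_s$ and $Y_t\subseteq Z'\subseteq\mathcal L_t$. We write $Z+i$ for $Z\cup\{i\}$, where $i\notin Z$.

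A *certificate over $Y$* consists of vectors $f_s(Z)\in\mathbb R^{\mathcal L_s}$, numbers $g_{st}(Z,Z')=g_{ts}(Z',Z)$, messages $m_{st}(Z)\in\mathbb R$, and margins $\varepsilon_s(i)\ge0$ for the outside labels. They must satisfy the following conditions, for both orientations of every edge.

- **(C0)** $f_s(Y_s)=0$, $g_{st}(Y_s,Y_t)=0$ and $m_{st}(Y_s)=0$.
- **(C1)** The components of $f_s(Z+i)-f_s(Z)$ sum to zero, and all except the $i$-th are nonpositive.
- **(C2)** For every $k\in Z'$,
$$g_{st}(Z+i,Z')-g_{st}(Z,Z')\le\theta_{st}\big(f_s(Z+i)-f_s(Z),\,k\big).$$
- **(C3)** $m_{st}(Z)+m_{ts}(Z')\le g_{st}(Z,Z')$.
- **(C4)** $\theta_s(f_s(Z))+\sum_t m_{st}(Z)\ge\sum_{i\in Z\setminus Y_s}\varepsilon_s(i)$.

These conditions are linear and homogeneous, so the certificates over $Y$ form a polyhedral cone. Condition (C1) is a form of the regularity axiom of random choice (Block & Marschak, 1960).

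A certificate *covers* an outside label if that label has a positive margin. It is *complete* if it covers all outside labels. A domain with a complete certificate is *certifiable*. The full domain is certifiable by the zero certificate.

### 4.2. Converting Runs of MQPBO Into Certificates

**Statement 2.** *For every ordering, the output $B$ of MQPBO is certifiable.*

*Proof.* By Statement 1(a), there is $\gamma>0$ such that

$$\Psi(B')=\Phi(B')-\Phi(B)-\gamma\sum_s|B'_s\setminus B_s|\ge0$$

for all boxes $B'\supseteq B$. Regard $\Psi$ as a pairwise energy whose labels at $s$ are the intervals containing $B_s$.

We claim that $B$ is optimal for the LP-1 relaxation of $\Psi$. Take any relaxed labeling, and let $\bar w_{s,i}$ be the expectations of the indicators in Statement 1(c). They are nonincreasing as $i$ moves away from $B_s$ on either side. Thresholding all of them at one uniform $\tau\in(0,1)$ therefore gives a random box containing $B$. This preserves the expectation of each indicator. It gives each product the expectation $\min(\bar w_{s,i},\bar w_{t,j})$, which is the largest possible. By Statement 1(c), the relaxed cost is at least the expected value of $\Psi$, and hence at least $0=\Psi(B)$.

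LP duality and complementary slackness now give messages for which every reparametrized term of $\Psi$ is minimized at $B$. Shifting the messages by constants, we get $m_{st}(B_s)=0$ and

$$m_{st}(I)+m_{ts}(J)\le\Phi_{st}(I,J)-\Phi_{st}(B_s,B_t),$$

$$\theta_s\big(b(I)-b(B_s)\big)+\sum_t m_{st}(I)\ge\gamma|I\setminus B_s|.$$

Let $\bar Z$ be the smallest interval containing $Z$. Define

$$f_s(Z)=b(\bar Z)-b(B_s),\qquad g_{st}(Z,Z')=\Phi_{st}(\bar Z,\bar Z')-\Phi_{st}(B_s,B_t),$$

together with $m_{st}(Z)=m_{st}(\bar Z)$ and $\varepsilon_s(i)=\gamma$. Condition (C0) is clear. Adding $i$ to $Z$ changes $f_s$ by $0$ or by $\delta_i-\delta_a$ for some $a$, which gives (C1). Statement 1(b) gives (C2). The two message inequalities give (C3) and (C4). □

**Statement 3.** *Let $B$ be a certifiable domain and let $Y\subseteq B$ be a domain.*

(a) *Some certificate over $Y$ covers all labels outside $B$.*

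(b) *If $Y$ is certifiable for the energy restricted to $B$, then it is certifiable for the original energy.*

*Proof.* (a) Take a complete certificate over $B$. Evaluate it at $Z\cup B_s$ and $Z'\cup B_t$ in place of $Z$ and $Z'$, and give margin zero to the labels of $B\setminus Y$. Adding such a label changes neither $f$ nor $g$. All remaining conditions are inherited.

(b) Let $(f,g,m,\varepsilon)$ be a complete certificate over $Y$ for the restricted energy. Put $\chi(Z)=[Z\not\subseteq B_s]$ and $\chi(Z')=[Z'\not\subseteq B_t]$. For $M>0$, define

$$\begin{aligned}
\tilde f_s(Z)&=f_s(Z\cap B_s),\\
\tilde g_{st}(Z,Z')&=g_{st}(Z\cap B_s,Z'\cap B_t)-M(|Z|+|Z'|)\max\{\chi(Z),\chi(Z')\},\\
\tilde m_{st}(Z)&=m_{st}(Z\cap B_s)-2KM\chi(Z).
\end{aligned}$$

Conditions (C0), (C1) and (C3) hold. An instance of (C2) with $Z+i\subseteq B_s$ and $Z'\subseteq B_t$ is inherited. In every other instance, the subtracted penalty grows by at least $M$. So (C2) holds when $M$ is large.

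Keep the margins on $B\setminus Y$ and use margin $1$ outside $B$. Then (C4) holds whenever $Z\subseteq B_s$. For the certificate from (a), the left side of (C4) is always nonnegative, and it is positive when $Z\not\subseteq B_s$. Adding a large multiple of its $(f,g,m)$ to $(\tilde f,\tilde g,\tilde m)$ establishes the remaining instances of (C4) and preserves (C0)–(C3). □

A *DEE step* (Goldstein, 1994) discards a label $i$ at $s$ if, for some label $a$,

$$\theta_s(i)-\theta_s(a)+\sum_t\min_k\big(\theta_{st}(i,k)-\theta_{st}(a,k)\big)>0.\tag{3}$$

Call a domain *reachable* if it results from the full domain by a sequence of MQPBO runs and DEE steps. Each is applied to the energy restricted to the current domain, and each run may use its own ordering.

**Theorem 2.** *Every reachable domain is certifiable.*

*Proof.* For a DEE step, take $f_s(\mathcal L_s)=\delta_i-\delta_a$. Let $g_{st}(\mathcal L_s,\mathcal L_t)$ and $m_{st}(\mathcal L_s)$ equal the minimum in (3), and let $\varepsilon_s(i)$ be the left side of (3). With all other entries zero, this is a complete certificate. Statement 2 handles a run of MQPBO. The theorem follows by induction from Statement 3(b). □

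### 4.3. Converting Certificates Into Improvements

**Theorem 3.** *A certifiable domain is safe, and it contains the support of every optimal solution of LP-1.*

Fix a complete certificate over $Y$. We will replace each outside label by a random label of $Y$, independently at different nodes. This is a stochastic improving mapping in the sense of Shekhovtsov (2014). The difficulty is that $f_s$ may move mass from one outside label to another, and at different rates at adjacent nodes.

For nonnegative weights $\omega$ on the outside labels of $s$, put

$$Z(\tau)=Y_s\cup\{i:\omega_i>\tau\},\qquad F(\omega)=\int_0^\infty f_s(Z(\tau))\,d\tau.$$

This is the Lovász extension of $f_s$ (Lovász, 1983). It is continuous and its components sum to zero. By (C1), raising $\omega_i$ cannot increase any component of $F$ other than the $i$-th. The next proof uses the extremal-element argument customary for such maps (Tamir, 1974).

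**Statement 4.** *For every $x\in\mathcal L_s$ there are weights $\omega\geq0$ and a probability vector $\rho$ supported on $Y_s$ such that $F(\omega)=\delta_x-\rho$.*

*Proof.* If $x\in Y_s$, take $\omega=0$ and $\rho=\delta_x$. Otherwise consider

$$W=\{\omega\ge0:F(\omega)\le\delta_x\}.$$

This set is closed and contains $0$. On $W$, the vector $\rho=\delta_x-F(\omega)$ is a probability vector.

To see that $W$ is bounded, choose $y_t\in Y_t$ and put $h(\cdot)=\theta_s(\cdot)+\sum_t\theta_{st}(\cdot,y_t)$. Using (C0), (C3), and (C2) summed along a chain from $Y_s$ to $Z$, we get

$$m_{st}(Z)\le g_{st}(Z,Y_t)\le\theta_{st}(f_s(Z),y_t).$$

Substitute this into (C4) and integrate. For $\omega\in W$,

$$\sum_i\varepsilon_s(i)\omega_i\le h(F(\omega))=h(x)-h(\rho)\le h(x)-\min_j h(j).$$

All margins are positive, so $W$ is compact.

Choose $\omega\in W$ maximizing $\sum_i\omega_i$. If $\rho(i)>0$ for an outside label $i$, we could raise $\omega_i$ slightly without leaving $W$. Hence $\rho$ is supported on $Y_s$. □

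For these weights, list the outside labels as $i_1,\dots,i_q$, with weights $\omega_1\ge\dots\ge\omega_q$. Put

$$Z_a=Y_s\cup\{i_1,\dots,i_a\},\qquad v_a=f_s(Z_a)-f_s(Z_{a-1}).$$

Summation by parts gives $\delta_x-\rho=\sum_a\omega_av_a$. We now carry out this transfer of mass in stages, emptying the labels in order of increasing weight.

**Statement 5.** *There are probability vectors $p^0=\rho,p^1,\dots,p^q=\delta_x$, with $p^a$ supported on $Z_a$, and numbers $\alpha_{ab}\ge0$ such that*

$$p^a-p^{a-1}=\sum_{b\ge a}\alpha_{ab}v_b,\qquad\sum_{a\le b}\alpha_{ab}=\omega_b.$$

*Proof.* For $c\in\mathbb R^q$, let $p(c)=\delta_x-\sum_bc_bv_b$. Its components sum to one. Put $c^q=0$. For $a=q-1,\dots,1$, let $c^a$ maximize $\sum_bc_b$ subject to

$$c^{a+1}\le c\le\omega,\qquad c_1=\dots=c_a=0,\qquad p(c)\ge0.$$

The feasible set is compact and contains $c^{a+1}$.

We claim that $p(c^a)$ vanishes at $i_b$ for every $b>a$. If $c^a_b<\omega_b$, a positive value would allow us to raise $c_b^a$, since by (C1) this lowers no other component of $p$. If $c^a_b=\omega_b$, then

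$$p(c^a)=\rho+\sum_{b'\ne b}(\omega_{b'}-c^a_{b'})v_{b'}.$$

The $i_b$-th component of this vector is nonpositive by (C1), and hence zero.

Finally, put $c^0=\omega$, $p^a=p(c^a)$ and $\alpha_{ab}=c_b^{a-1}-c_b^a$. □

The constructions at two adjacent nodes are made independently. The next statement shows that their weights nevertheless provide a common schedule. Primes denote the objects constructed for a label $x'$ at node $t$.

**Statement 6.** *For every edge $st$ and all labels $x\in\mathcal L_s$, $x'\in\mathcal L_t$,*

$$\theta_{st}(x,x')-\theta_{st}(\rho,\rho')\ge\int_0^\infty g_{st}(Z(\tau),Z'(\tau))\,d\tau.$$

*Proof.* Merge the two lists of outside labels in order of nonincreasing weight, preserving the order within each list. Let $n(a)$ be the number of labels of $t$ that precede $i_a$. It is nondecreasing in $a$. As the labels are added in this order, $i_a$ changes $g_{st}$ by

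$$d_a=g_{st}(Z_a,Z'_{n(a)})-g_{st}(Z_{a-1},Z'_{n(a)}).$$

Define $d'_a$ symmetrically. The labels of weight greater than $\tau$ form an initial segment of the merged list. By (C0), the integral therefore equals $\sum_a\omega_ad_a+\sum_a\omega'_ad'_a$.

If $a\le b$, the probability vector $p'^{\,n(a)}$ is supported on $Z'_{n(a)}\subseteq Z'_{n(b)}$. Averaging (C2) over it gives

$$\theta_{st}(v_b,p'^{\,n(a)})\ge d_b.\tag{4}$$

Now pass from $(\rho,\rho')$ to $(\delta_x,\delta_{x'})$ through the vectors of Statement 5, advancing at $s$ or at $t$ as the merged list dictates. The changes of $\theta_{st}$ telescope to $\theta_{st}(x,x')-\theta_{st}(\rho,\rho')$. By (4), the steps at $s$ contribute

$$\sum_a\theta_{st}(p^a-p^{a-1},p'^{\,n(a)})\ge\sum_a\sum_{b\ge a}\alpha_{ab}d_b=\sum_b\omega_bd_b.$$

Symmetrically, the steps at $t$ contribute at least $\sum_b\omega'_bd'_b$. □

*Proof of Theorem 3.* For every node $s$ and label $x$, fix weights and a distribution $\rho_s^x$ from Statement 4. With these weights, define

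$$\beta_s(x)=\sum_i\varepsilon_s(i)\omega_i,\qquad M_{st}(x)=\int_0^\infty m_{st}(Z(\tau))\,d\tau.$$

We have $\beta_s(x)\geq0$. If $x\notin Y_s$, then $F(\omega)\ne0$, so $\omega\ne0$ and $\beta_s(x)>0$. Integrating (C4) and (C3), and applying Statement 6, gives

$$\theta_s(x)-\theta_s(\rho_s^x)\ge\beta_s(x)-\sum_tM_{st}(x),$$

$$\theta_{st}(x,x')-\theta_{st}(\rho_s^x,\rho_t^{x'})\ge M_{st}(x)+M_{ts}(x').$$

Given a relaxed labeling $\mu$, define another one by

$$\hat\mu_s=\sum_x\mu_s(x)\rho_s^x,\qquad\hat\mu_{st}=\sum_{x,x'}\mu_{st}(x,x')\,\rho_s^x\otimes\rho_t^{x'}.$$

Weight the two inequalities by $\mu$ and sum over all nodes and edges. The messages cancel, leaving

$$\langle\mu,\theta\rangle-\langle\hat\mu,\theta\rangle\ge\sum_s\sum_x\mu_s(x)\beta_s(x).$$

The right side is positive whenever $\mu$ uses an outside label, so no such $\mu$ is optimal for LP-1. If $\mu$ represents a labeling $\mathrm x$, then $\langle\hat\mu,\theta\rangle$ is the expected energy of a labeling drawn from $\prod_s\rho_s^{x_s}$. Hence a labeling that uses an outside label is not optimal either. □

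## 5. Enhanced Algorithm

A complete certificate over a given domain can be found by linear programming. To find the domain, we grow it from below, following the pruning scheme of Swoboda et al. (2016) and Shekhovtsov et al. (2018). Incomplete certificates serve only to guide this growth.

**MQPBO-A (all orderings).**

1. Let $Y$ be the support of any optimal solution of LP-1.
2. Maximize the sum of the margins over all certificates over $Y$ whose margins are at most $1$.
3. If the resulting certificate is complete, return $Y$. Otherwise add all outside labels of margin zero to $Y$ and go to step 2.

**Theorem 4.** *MQPBO-A returns the unique smallest certifiable domain. This domain is safe, is independent of how the labels are numbered, and is contained in every reachable domain. Besides LP-1, the algorithm solves at most $K|\mathcal V|$ linear programs, each with $O\big(K^24^K(|\mathcal V|+|\mathcal E|)\big)$ variables and constraints. Its running time is polynomial in the input size and $2^K$.*

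*Proof.* Certificates can be added and scaled by positive numbers, and their margins can be lowered. An optimum in step 2 therefore has margin $1$ on every label covered by some certificate over $Y$, and margin $0$ on all other outside labels.

Let $B$ be any certifiable domain. By Theorem 3, $Y\subseteq B$ after step 1. Whenever $Y\subseteq B$, Statement 3(a) shows that all labels outside $B$ receive margin $1$. Step 3 thus preserves the inclusion.

Every iteration except the last adds a label, so there are at most $K|\mathcal V|$ iterations. The returned domain is certifiable and is contained in every certifiable domain. This description does not involve the numbering of labels. Safety follows from Theorem 3, and inclusion in every reachable domain follows from Theorem 2. The size bound is obtained by counting the conditions (C0)–(C4). □

When $K$ is large, one may still have a few plausible orders for each node without knowing how to combine them. In this case the exponential dependence on $K$ disappears.

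**Corollary 1.** *Suppose each node has a list of at most $R$ orders. In time polynomial in the input size and $K^R$, one can compute a safe domain contained in the output of a single MQPBO run for each of the at most $R^{|\mathcal V|}$ combinations.*

*Proof.* Define the signature of $Z$ to be the tuple of its enclosing intervals in the listed orders. There are at most $K^{2R}$ signatures. Run MQPBO-A on the subcone in which $f$, $g$ and $m$ depend only on signatures.

For any listed combination, the certificate of Statement 2 belongs to this subcone. So does its extension in Statement 3(a). The proof of Theorem 4 therefore keeps $Y$ inside the corresponding box, and the returned domain is safe by Theorem 3.

Each signature has a largest representative, namely the intersection of its intervals. It suffices to impose (C1)–(C4) on these representatives. Indeed, adding a label of the representative leaves the signature unchanged, and the signature after adding any other label is determined by the old signature and that label. The representative also gives the strongest instances of (C2) and (C4). Each program thus has size polynomial in the input size and $K^R$. □

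An intersection of safe domains is safe. Intersecting the output of MQPBO-A with that of Shekhovtsov et al. (2018) therefore gives a method that is never worse than either and remains polynomial for fixed $K$.

## 6. Examples

**Comparison with All Orderings.** Take an energy from the proof of Theorem 1 for which the MAX-CUT answer is negative. No ordering discards a label. No DEE step applies either, because $\theta_s(*)<\sum_t\lambda_{st}$ at every node. The full domain is therefore the only reachable one.

Yet $Y=\{0,1\}^{\mathcal V}$ is certifiable. Put $f_s(\mathcal L_s)=\delta_*-\frac12(\delta_0+\delta_1)$. Then $\theta_{st}(f_s(\mathcal L_s),k)$ equals $\lambda_{st}/2$ for $k\in\{0,1\}$ and $-\lambda_{st}$ for $k=*$. Let $g_{st}$ equal $\lambda_{st}/2$ when exactly one argument contains $*$, and $-\lambda_{st}/2$ when both do. Put $m_{st}(\mathcal L_s)=-\lambda_{st}/4$.

Conditions (C0)–(C3) hold, and (C4) holds with the margins $\theta_s(*)-\frac14\sum_t\lambda_{st}>0$. So MQPBO-A discards a label at every node.

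**Comparison with Maximum Persistency.** Let $K=2q\geq4$, and let the labels be $\pm1,\dots,\pm q$. Take a connected graph with signs $\sigma_{st}=\pm1$ such that some cycle has sign product $-1$. Put

$$\theta_s(i)=|i|,\qquad\theta_{st}(i,j)=M\,|i-\sigma_{st}j|,\qquad M>2q|\mathcal V|.$$

In the numerical order, all $D_{ij}$ on an edge have the same weak sign. The sum in (1) telescopes, and $\Phi_{st}$ equals $\theta_{st}(l,l')+\theta_{st}(r,r')$ if $\sigma_{st}=1$, and $\theta_{st}(l,r')+\theta_{st}(r,l')$ otherwise. Hence $\Phi(B)\ge\sum_s(|l_s|+|r_s|)$, while the box $\{-1,1\}^{\mathcal V}$ has value $2|\mathcal V|$. By Statement 1(a) and Theorem 4, MQPBO-A discards all labels other than $\pm1$, however the labels are scrambled at each node.

Now let $p=(p_s)$ be a subset-to-one mapping, so that $p_s(i)\in\{i,y_s\}$ for some labeling $\mathrm y$. Suppose that $p$ increases the cost of no relaxed labeling.

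For $1\le a\le q$, consider the relaxed labeling with weight $\frac12$ on each of $\pm a$ and zero edge cost. Its total cost is $a|\mathcal V|<M/2$. Any nonzero edge cost of its image under $p$ would be at least $M/2$. Consequently,

$$p_s(\sigma_{st}j)=\sigma_{st}\,p_t(j)\qquad\text{for }j=\pm a.$$

Following a closed walk through $s$ with sign product $-1$ gives $p_s(-a)=-p_s(a)$. If either of $\pm a$ is moved, both are, and then $y_s=-y_s$, which is impossible. So $p$ is the identity.

Maximum persistency over subset-to-one mappings with respect to LP-1 (Shekhovtsov, 2014; Shekhovtsov et al., 2018) thus discards nothing here, for every test labeling $\mathrm y$. MQPBO-A discards at least $(K-2)|\mathcal V|$ labels.

## 7. Conclusions

For a fixed number of labels, the dependence of MQPBO on the label ordering can be removed in polynomial time. One algorithm obtains the constraints of all orderings and of all sequences of orderings, although finding a single useful ordering is NP-hard. The certifiable domains form a family that includes every reachable domain and has a computable smallest member.

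The result concerns strong persistency of MQPBO without probing, and the linear programs are not intended for large label sets. Whether all $(K!)^{|\mathcal V|}$ orderings can be matched in time polynomial in $K$ as well remains open.

## References

Block, H. D., & Marschak, J. (1960). Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 97–132.

Desmet, J., De Maeyer, M., Hazes, B., & Lasters, I. (1992). The dead-end elimination theorem and its use in protein side-chain positioning. *Nature*, *356*, 539–542.

Garey, M. R., Johnson, D. S., & Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, *1*, 237–267.

Goldstein, R. F. (1994). Efficient rotamer elimination applied to protein side-chains and related spin glasses. *Biophysical Journal*, *66*, 1335–1340.

Hammer, P. L., Hansen, P., & Simeone, B. (1984). Roof duality, complementation and persistency in quadratic 0-1 optimization. *Math. Programming*, *28*, 121–155.

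Ishikawa, H. (2003). Exact optimization for Markov random fields with convex priors. *PAMI*, *25*, 1333–1336.

Kohli, P., Shekhovtsov, A., Rother, C., Kolmogorov, V., & Torr, P. (2008). On partial optimality in multi-label MRFs. *ICML*.

Kolmogorov, V. (2012). Generalized roof duality and bisubmodular functions. *Discrete Applied Mathematics*, *160*, 416–426.

Kovtun, I. (2003). Partial optimal labeling search for a NP-hard subclass of (max,+) problems. *DAGM-Symposium* (pp. 402–409).

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 235–257.

Schlesinger, D., & Flach, B. (2006). *Transforming an arbitrary minsum problem into a binary one* (Technical Report TUD-FI06-01). Dresden University of Technology.

Shekhovtsov, A. (2014). Maximum persistency in energy minimization. *CVPR*. Extended version: arXiv:1404.3653.

Shekhovtsov, A., Swoboda, P., & Savchynskyy, B. (2018). Maximum persistency via iterative relaxed inference in graphical models. *PAMI*, *40*. arXiv:1508.07902.

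Swoboda, P., Shekhovtsov, A., Kappes, J. H., Schnörr, C., & Savchynskyy, B. (2016). Partial optimality by pruning for MAP-inference with general graphical models. *PAMI*, *38*. arXiv:1410.6641.

Tamir, A. (1974). Minimality and complementarity properties associated with Z-functions and M-functions. *Math. Programming*, *7*, 17–31.

Werner, T. (2007). A linear programming approach to max-sum problem: A review. *PAMI*, *29*, 1165–1179.

Windheuser, T., Ishikawa, H., & Cremers, D. (2012). Generalized roof duality for multi-label optimization: Optimal lower bounds and persistency. *ECCV*.
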